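# UNBOUNDED OBJECTIVE VALUES IN THE PROXIMAL METHOD OF MULTIPLIERS FOR CONVEX PROGRAMS WITH NO DUALITY GAP

Claude

*Autonomous unpublished manuscript*

Convex programs are considered whose primal and dual optimal values are finite and equal, but which may have no saddle point. The proximal method of multipliers, with nondecreasing parameters, is shown to generate asymptotically minimizing sequences for all such programs if and only if the parameters double at bounded intervals. Otherwise its objective values are unbounded, from every starting point, on some problem of minimizing a linear function over an unbounded closed convex set in $R^6$ under three linear inequalities. For bounded parameters and exact minimization the error in the objective is $o(k^{1/4})$, and no smaller exponent is valid in all dimensions.

**1. Introduction.** We deal with the problem

$$\text{minimize } f_0(x)\ \text{ subject to } x\in C,\quad f_i(x)\le 0\ \ (i=1,\dots,m), \tag{P}$$

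where $C\subset R^n$ is nonempty, closed and convex, and the functions $f_i$ are finite, convex and lower semicontinuous on $C$. The dual problem (D) is to maximize $g(y)=\inf_{x\in C}\{f_0(x)+\sum_i y_if_i(x)\}$ over $y\ge0$. Our assumption will be that

$$\inf(\mathrm P)=\sup(\mathrm D),\quad\text{and this value is finite.} \tag{1.1}$$

Rockafellar [1] applied the proximal point algorithm to (P), to (D), and to the Lagrangian minimax problem, in each case with parameters

$$0<c_0\le c_1\le c_2\le\cdots. \tag{1.2}$$

The third application is the *proximal method of multipliers*. Let $Y(x,y,c)$ have coordinates $\max\{0,y_i+cf_i(x)\}$, and let

$$\Phi_k(x)=f_0(x)+\frac1{2c_k}|Y(x,y^k,c_k)|^2+\frac1{2c_k}|x-x^k|^2$$

on $C$, with $\Phi_k=+\infty$ elsewhere. One takes $y^{k+1}=Y(x^{k+1},y^k,c_k)$, where $x^{k+1}$ satisfies

$$\operatorname{dist}(0,\partial\Phi_k(x^{k+1}))\le\epsilon_k/c_k,\qquad \textstyle\sum_k\epsilon_k<\infty. \tag{A}$$

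(This is criterion (A‴) of [1]. Exact minimization means $\epsilon_k=0$.) The aim is a sequence that is *asymptotically minimizing*. Under (1.1), this means that $\limsup_k f_i(x^k)\le0$ for $i\ge1$ and $f_0(x^k)\to\inf(\mathrm P)$.

The three convergence theorems in [1] have different hypotheses. The primal algorithm needs an optimal solution to (P) [1, Theorem 1]. The method of multipliers needs one to (D) [1, Theorem 4]. The proximal method of multipliers needs both, with equal optimal values [1, Theorem 7].

For the first two algorithms, with exact minimization, attainment is not needed for convergence of the values. Güler [2] proved this for the primal algorithm. The method of multipliers with divergent multipliers is studied by Andrews, Carpentier and Taylor [3], and §3 gives the short argument under (1.1). It is natural to expect the same of the third algorithm, which only adds a regularizing term to the second.

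When a saddle point exists, the residual estimate of Brézis and Lions [4], made exact for constant parameters by Gu and Yang [5], provides a rate of convergence. Without one, the closest result we know is that of Ryu, Liu and Yin [6] on Douglas–Rachford splitting, which includes the exact method with $c_k\equiv1$. They show under (1.1) that the running averages of the objective values converge to the optimal value, and that the lower limit of the values equals it. This leaves the upper limit undecided.

We show that the upper limit can be $+\infty$, and we determine the parameter sequences for which this happens. The method is asymptotically minimizing for every problem satisfying (1.1) if and only if

$$\text{there is an integer } p\ge1 \text{ such that } c_{k+p}\ge2c_k\text{ for all }k. \tag{1.3}$$

Thus bounded parameters are inadequate, and so are parameters of polynomial growth. In the examples, $n=6$, $m=3$, all the $f_i$ are linear, and $C$ is unbounded. The failure occurs for every initial pair and every execution satisfying (A). Either (P) or (D) can be made to have an optimal solution, so neither half of the attainment hypothesis in [1, Theorem 7] can be omitted.

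We also find the exponent that governs the divergence. Put

$$t_k=\sum_{i<k}c_i,\qquad \tau_k=\Big(\sum_{i<k}c_i^2\Big)^{1/2},\qquad \Gamma_k=t_k/\tau_k\in[1,\sqrt k\,].$$

Under (1.1), exact minimization gives $f_0(x^k)-\inf(\mathrm P)=o(\Gamma_k^{1/2})$. Whenever $\Gamma_k$ is unbounded, examples of sufficiently high finite dimension exclude every smaller exponent. For bounded parameters the critical order is $k^{1/4}$.

The mechanism is as follows. Some multipliers oscillate, while another drifts slowly to a large value. The oscillation eventually grazes a linear constraint on the multipliers, and the impact drives the large multiplier backward much faster than it advanced. This forces a large objective value. The disproportionate effect of grazing impacts is familiar in mechanics (Nordmark [7]). We place infinitely many such episodes in one problem and use an inequality of Kobayashi [8] to show that every run of the algorithm passes close to all of them. Güler [2] used a comparison of this kind in his example of weak but not strong convergence.

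Preliminaries are in §2 and the upper bound is in §3. A single episode is constructed in §4. The examples and the characterization (1.3) follow in §5, and §6 contains further comments.

**2. Estimates for proximal sequences.** Let $l(x,y)=f_0(x)+\sum_iy_if_i(x)$ on $C\times R^m_+$, and let $T_l$ be the associated maximal monotone operator [1, §2]. Thus $(v,u)\in T_l(x',y')$ means that $(x',y')$ is a saddle point of $l(x,y)-v\cdot x+u\cdot y$ on $C\times R^m_+$. We write $\Delta z^k=z^k-z^{k-1}$.

A *proximal sequence* for a maximal monotone operator $T$, with positive parameters $c_k$, is a finite or infinite sequence satisfying

$$w^k:=-\Delta z^k/c_{k-1}\in T(z^k)\qquad(k\ge1).$$

It is uniquely determined by $z^0$. Monotonicity gives $|w^{k+1}|^2\le w^k\cdot w^{k+1}$. Hence

$$|w^0|\ge|w^1|\ge|w^2|\ge\cdots, \tag{2.1}$$

where $w^0$ is any element of $T(z^0)$, if there is one.

Suppose $z^k=(x^k,y^k)$ is generated under (A). By [1, Proposition 8] and the nonexpansiveness of resolvents,

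$$z^k\text{ stays within }\textstyle\sum_i\epsilon_i\text{ of the proximal sequence for }T_l\text{ starting at }z^0. \tag{2.2}$$

By [1, (5.5)], there are also vectors

$$w^k\in T_l(z^k)\quad\text{with}\quad|c_{k-1}w^k+\Delta z^k|\le\epsilon_{k-1}. \tag{2.3}$$

PROPOSITION 1. *Assume* (1.1).

(a) *If $z^k=(x^k,y^k)$, $w^k\in T_l(z^k)$ and $w^k\to0$, then $\limsup_kf_i(x^k)\le0$ for $i\ge1$, and*

$$-o(1)\le f_0(x^k)-\inf(\mathrm P)\le w^k\cdot z^k+o(1).$$

(b) *For each $z^0$ there is a function $\vartheta$, with $\vartheta(t)=o(\sqrt t)$ as $t\to\infty$, such that every proximal sequence for $T_l$ starting at $z^0$ satisfies $|z^k-z^0|\le\vartheta(t_k)$, whatever its parameters.*

PROOF. Write $w^k=(v^k,u^k)$. Let $z=(x,y)$ with $x$ feasible and $y\ge0$. The saddle point property gives $f_i(x^k)\le-u^k_i$ and

$$w^k\cdot(z^k-z)\ge l(x^k,y)-l(x,y^k)\ge l(x^k,y)-f_0(x). \tag{2.4}$$

Taking $y=0$, we get $f_0(x^k)\le f_0(x)+w^k\cdot z^k-v^k\cdot x$. We also have $f_0(x^k)\ge g(y)+y\cdot u^k$ for every $y\ge0$. Choosing $x$ and $y$ nearly optimal proves (a).

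For (b), let $E(z)=f_0(x)-g(y)\geq 0$. The right side of (2.4) is at least $-E(z)$. Therefore $|z^k-z|^2\le|z^{k-1}-z|^2+2c_{k-1}E(z)$, and we may take

$$\vartheta(t)=\inf_z\{2|z-z^0|+\sqrt{2tE(z)}\}.$$

This is $o(\sqrt t)$ because $\inf E=0$. ∎

We shall use Kobayashi's inequality [8] in the following form, which is given in [9].

PROPOSITION 2. *Let $\{z^k\}$ and $\{\hat z^j\}$ be proximal sequences for the same maximal monotone operator $T$, the first with parameters $c_k$ and the second with all parameters equal to* 1. *Then, whenever $w\in T(z)$,*

$$|z^k-\hat z^j|\le|z^0-z|+|\hat z^0-z|+|w|\,\big[(t_k-j)^2+\tau_k^2+j\big]^{1/2}.$$

**3. Upper bound for the objective values.** We apply the argument of [4] after replacing the missing saddle point by a slowly moving proximal sequence.

THEOREM 1. *Assume* (1.1) *and* (1.2), *and let the proximal method of multipliers be executed with exact minimization. Then $\limsup_kf_i(x^k)\le0$ for $i\ge1$, and*

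$$f_0(x^k)-\inf(\mathrm P)=o(\Gamma_k^{1/2}).$$

*In particular, this difference is $o(k^{1/4})$.*

PROOF. Fix $k$ and put $\tilde z^0=(I+\tau_kT_l)^{-1}(z^0)$. Proposition 1(b), applied to a single step, gives $|\tilde z^0-z^0|\le\vartheta(\tau_k)$. Let $\{\tilde z^i\}$ be the proximal sequence from $\tilde z^0$ with parameters $c_i$. Since $(z^0-\tilde z^0)/\tau_k\in T_l(\tilde z^0)$, (2.1) gives $|\tilde w^i|\le\vartheta(\tau_k)/\tau_k$.

By monotonicity,

$$|z^i-\tilde z^i|^2+c_{i-1}^2|w^i-\tilde w^i|^2\le|z^{i-1}-\tilde z^{i-1}|^2.$$

Summing, and using (2.1) and the triangle inequality, we obtain

$$\tau_k|w^k|\le\Big(\sum_{i=1}^kc_{i-1}^2|w^i|^2\Big)^{1/2}\le2\vartheta(\tau_k).$$

Since $\tau_k\to\infty$, it follows that $|w^k|=o(\tau_k^{-1/2})$. Also $|z^k|=o(t_k^{1/2})$, so Proposition 1(a) gives the result. ∎

REMARK. The ordinary method of multipliers suffers no such loss. If its subproblems are solved exactly, then $u^k=-\Delta y^k/c_{k-1}$ satisfies $(0,u^k)\in T_l(x^k,y^k)$, and $\{y^k\}$ is a proximal sequence for (D) [1, §4]. Concavity gives $g(y^k)-g(y^{k-1})\ge c_{k-1}|u^k|^2$ for $k\ge2$, so $|u^k|=O(t_k^{-1/2})$ by (2.1). The proof of Proposition 1(b) gives $|y^k|=o(t_k^{1/2})$. Hence $u^k\cdot y^k\to0$, and $\{x^k\}$ is asymptotically minimizing under (1.1) and (1.2) alone.

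**4. Model sequences with a grazing impact.** Fix an integer $d\ge1$. Suppose we are given a sequence of pairs $(N,\sigma)$, with $N$ a positive integer and $\sigma>0$, such that

$$N/\sigma\to\infty,\qquad N=O(\sigma^2). \tag{4.1}$$

For each pair we construct a sequence indexed by $j=0,\dots,N$. Limits and the symbols $O$, $o$, $\sim$ refer to passage along the pairs and are uniform in $j$. Finitely many pairs are discarded whenever necessary.

Define

$$M=(N/\sigma)^{1/(2d+7)},\qquad\gamma=1/\log M,\qquad\phi_i=M^{-4-i}/\sigma\quad(i=1,\dots,d),$$

$$r=\gamma^2/\sqrt{\phi_1},\qquad\delta=\gamma^2/\sqrt N,\qquad\mu=r/M^2,\qquad W=\lceil M^4\sigma\rceil,\qquad q=N-W.$$

The oscillations will have frequencies $\phi_i$ and amplitude $r$, and the drift will have speed $\delta$. The impact will take place in the last $W$ steps.

Since $\sqrt N=M^{d+7/2}\sqrt\sigma$ and $M=O(\sigma)$, direct substitution gives

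$$\begin{gathered}
r^2\phi_1=\delta^2N=\gamma^4,\qquad \delta=\mu\phi_d,\qquad W\phi_1\sim1/M,\qquad N\phi_1^2=O(M^{-10}),\\
\gamma\sqrt\sigma\to\infty,\qquad \sqrt\sigma=o(r),\qquad r=o(\delta N),\qquad \sqrt N=o(W),\qquad W=o(N),\\
\gamma/\sqrt N=o(r\phi_1),\qquad r\phi_1=o(\sigma^{-1/2}),\qquad \delta N\mu\sim\gamma^4M^dW.
\end{gathered} \tag{4.2}$$

Let $n=2d+4$ and $m=d+2$. Write points of $R^n$ as

$$x=(h,s_0;\ \rho,\xi,s),\qquad h,s_0,\rho\in R,\quad\xi\in R^d,\quad s=(s_1,\dots,s_{d+1}).$$

Define $e\in R^n$ and $A:R^n\to R^m$ by $e\cdot x=\rho$ and $Ax=(s_0,s)$. Multipliers will be written $\eta=(\eta_0,\dots,\eta_{d+1})$.

We first describe the motion in the absence of an impact. Put $\omega_i=\tan\phi_i$ and $\bar\eta_i=-r\cos N\phi_i$. The *free motion* is

$$\begin{aligned}
\alpha_i^j&=r(\cos\phi_i)^j\sin((N-j)\phi_i),\\
\eta_i^j&=\bar\eta_i+r(\cos\phi_i)^j\cos((N-j)\phi_i)\qquad(1\le i\le d),\\
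\eta_{d+1}^j&=\delta j.
\end{aligned} \tag{4.3}$$

It starts with $\eta_1^0=\dots=\eta^0_{d+1}=0$. It satisfies $\Delta\alpha_i^j=-\omega_i(\eta_i^j-\bar\eta_i)$ and $\Delta\eta_i^j=\omega_i\alpha_i^j$ for $1\le i\le d$. Let $\psi(j)$ be the value of $\eta_1^j+\dots+\eta_{d+1}^j$ in the free motion, and put

$$\beta=\psi(N)-\mu/4\sim\delta N.$$

In the space of $(\rho,\xi,s)$, consider the vectors

$$b_i=(-\omega_i\bar\eta_i,\ \xi_i,\ \omega_i\mathbf e_i)\quad(1\le i\le d),\qquad b_0=(\beta,\ \xi_0,\ -\mathbf 1),$$

where $\mathbf e_i$ are the unit vectors of $R^{d+1}$ and $\mathbf 1$ is their sum. We choose $\xi_1,\dots,\xi_d\in R^d$ so that $b_1,\dots,b_d$ are orthonormal. This is possible because $\omega_i\to0$ and $\omega_i\bar\eta_i\to0$, so the required Gram matrix of the $\xi_i$ tends to the identity. We then choose $\xi_0$ so that $b_0$ is orthogonal to $b_1,\dots,b_d$. This requires $\xi_0\cdot\xi_i=\beta\omega_i\bar\eta_i+\omega_i=o(\beta)$, so $|b_0|\sim\beta$.

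Fix a sign $\pm$, the same for all pairs, and define

$$b_*=\Big(\pm\gamma,\ -\sum_{i=1}^d\alpha_i^0\xi_i,\ \delta\mathbf e_{d+1}\Big),$$

$$H=\Big\{b_*+\sum_{i=1}^d\alpha_ib_i+\lambda b_0\ \Big|\ \alpha\in R^d,\ \lambda\ge0\Big\},\qquad B=\{(h,s_0)\mid h>0,\ hs_0\ge\gamma^2\}.$$

The *model sequence* $(p^j,\eta^j)$ is the proximal sequence, with unit parameters, for the monotone operator of the Lagrangian $e\cdot x+\eta\cdot Ax$ on $(B\times H)\times R^m$. Its initial point is given by

$$h^0=\eta_0^0=\gamma\sqrt\sigma,\quad s_0^0=\gamma^2/h^0,\quad \alpha=\alpha^0,\quad\lambda^0=0,\quad\eta_1^0=\dots=\eta_{d+1}^0=0.$$

In terms of

$$G^j=e+A^T\eta^j+\Delta p^j,$$

the sequence is characterized, for $j\ge1$, by

$$p^j\in B\times H,\qquad\Delta\eta^j=Ap^j,\qquad G^j\cdot(x-p^j)\ge0\ \text{ for all }x\in B\times H. \tag{4.4}$$

PROPOSITION 3. *The model sequences have the following properties, uniformly for $1\le j\le N$.*

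(a) *The initial point has norm $O(\sqrt\sigma)$. The steps $(\Delta p^j,\Delta\eta^j)$ have length $O(\sigma^{-1/2})$, and length $O(r\phi_1)$ for $j\ge q$.*

(b) *Let $R_j=\gamma\sqrt{\sigma+2j}$. Then $p^j/R_j$, $G^j/R_j$ and $\eta^j/R_j$ tend to the unit vectors of the $h$-axis, the $s_0$-axis and the $\eta_0$-axis, respectively. The $s_0$-coordinate of $p^j$ and the $h$-coordinate of $G^j$ are positive.*

(c) *One has $G^j\cdot p^j=\pm\gamma+O(\gamma^2)$ and $e\cdot p^j\ge\pm\gamma-O(\gamma^2)$. Moreover $e\cdot p^q+\eta^q\cdot Ap^q\to0$.*

(d) *With $\kappa=1/(40(d+1))$, one has $\eta^q\cdot(\eta^q-\eta^N)\ge\kappa\gamma^4M^dW$.*

PROOF. The sequence splits into two independent proximal sequences, one for $B$ and one for $H$.

*The part in $B$.* At the initial point, $-(s_0^0,h^0)$ is an outward normal to $B$. Since $h^0=\eta_0^0$, the value of the operator there contains $(-s_0^0,0;-s_0^0)$. By (2.1), every step has length at most $\sqrt2\,\gamma/\sqrt\sigma$.

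We have $\Delta\eta_0^j=s_0^j>0$, so $\eta_0^j\ge\gamma\sqrt\sigma\to\infty$. The inward normal $(\Delta h^j,\ \eta_0^j+\Delta s_0^j)$ in (4.4) is therefore nonzero. It follows that $h^js_0^j=\gamma^2$ and that, for some $\pi_j>0$,

$$h^j\Delta h^j=\pi_j=(\eta_0^j+\Delta s_0^j)\,s_0^j. \tag{4.5}$$

In particular $\Delta h^j>0$. By (4.5), the increments of $(h^j)^2$ and $(\eta_0^j)^2$ are both $(2+o(1))\pi_j$. The initial values agree, so $h^j\sim\eta_0^j$. Then (4.5) gives

$$\pi_j\sim\gamma^2,\qquad h^j\sim\eta_0^j\sim R_j. \tag{4.6}$$

For $j\ge q$, the steps of this part consequently have length $O(\gamma/\sqrt N)$.

*The part in $H$.* Let $\alpha^j,\lambda^j$ be the coordinates of the point in $H$. By the orthogonality of $b_0,\dots,b_d$, conditions (4.4) become

$$\Delta\alpha_i^j=-\omega_i(\eta_i^j-\bar\eta_i),\quad\Delta\eta_i^j=\omega_i\alpha_i^j-\lambda^j\ \ (1\le i\le d),\quad\Delta\eta^j_{d+1}=\delta-\lambda^j, \tag{4.7}$$

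$$\lambda^j\ge0,\qquad|b_0|^2\Delta\lambda^j+\beta-\sum_{i=1}^{d+1}\eta_i^j\ge0, \tag{4.8}$$

with at least one equality in (4.8).

Since $1-(\cos\phi_i)^j\le N\phi_1^2$ and $rN\phi_1^2=o(\mu)$, formula (4.3) gives

$$\psi(N)-\psi(N-j)=r\sum_{i=1}^d(1-\cos j\phi_i)+\delta j+o(\mu). \tag{4.9}$$

The intervals $[1/(M\phi_i),1/\phi_i]$ cover $[M^4\sigma,1/\phi_d]$. If $W\le j\le1/\phi_d$, some $j\phi_i$ therefore lies in $[1/M,1]$, and its term in (4.9) is at least $r/(3M^2)=\mu/3$. If $j\ge1/\phi_d$, then $\delta j\ge\mu$. Thus $\psi(j)<\beta$ for all $j\le q$. Up to index $q$, the free motion with $\lambda^j=0$ satisfies (4.7)–(4.8), and by uniqueness it is the actual motion.

For $j\le W/2$, the right side of (4.9) is at most $\mu/8+o(\mu)$. Hence

$$\psi(j)\ge\beta+\mu/10\qquad\text{for }N-W/2\le j\le N. \tag{4.10}$$

Let $\Lambda=\sum_{j\le N}\lambda^j$. We claim that

$$\Lambda\ge\frac{\mu}{20(d+1)}=2\kappa\mu. \tag{4.11}$$

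Solving (4.7) for the new values applies the inverse of the identity plus a skew matrix, which has norm at most 1. The actual and free values of $(\alpha^j,\eta_1^j,\dots,\eta_{d+1}^j)$ therefore differ by at most $\sqrt{d+1}\,\Lambda$. So the sum in (4.8) is at least $\psi(j)-(d+1)\Lambda$.

If (4.11) were false, (4.8) and (4.10) would give $|b_0|^2\Delta\lambda^j\ge\mu/20$ for at least $W/2$ consecutive indices. Summing twice, we would get $\Lambda\ge\mu W^2/(160|b_0|^2)$. Since $|b_0|\sim\gamma^2\sqrt N=o(W)$, this exceeds $\mu$, a contradiction. The claim follows.

The first step of the part in $H$ has length $O(r\phi_1)$, and by (2.1) so do all its steps. This completes the proof of (a). The last $W$ steps cover a distance $O(r/M)$, so

$$\alpha_i^j=O(r),\qquad\eta_i^j=O(r)\qquad(1\le i\le d,\ 0\le j\le N). \tag{4.12}$$

For $j\le q$, the distance of this part from its initial point is

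$$O(\min\{r,jr\phi_1\})+\delta j=O(\gamma^2\sqrt j).$$

The bound $O(\gamma^2\sqrt j)$ persists for $q<j\le N$, because $r=o(\gamma^2\sqrt N)$. The initial point of this part tends to zero. The whole part is thus $o(R_j)$, and (b) follows from (4.5) and (4.6).

For (c), the part in $B$ contributes $2\pi_j=O(\gamma^2)$ to $G^j\cdot p^j$. By (4.7)–(4.8), the contribution of the part in $H$ is unchanged if its point is replaced by $b_*$. It therefore equals

$$\pm\gamma+\delta\eta_{d+1}^j+O(r\phi_1|b_*|)=\pm\gamma+O(\gamma^4).$$

Next, (4.12) gives $e\cdot p^j=\pm\gamma+\beta\lambda^j+O(\gamma^4)$, where $\beta\lambda^j\ge0$ and $\lambda^q=0$. Finally, $\eta^q\cdot Ap^q=O(\gamma^2+r^2\phi_1+\delta^2N)\to0$.

For (d), the last coordinate contributes

$$\delta q(\Lambda-\delta W)\ge(2\kappa-o(1))\gamma^4M^dW$$

by (4.11) and (4.2). The coordinate $\eta_0$ contributes $O(\gamma^2W)$, and the others contribute $O(r^2\phi_1W)=O(\gamma^4W)$. These are negligible because $\gamma^2M^d\to\infty$. ∎

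**5. Divergence of the proximal method of multipliers.** We now place infinitely many model sequences in one problem. Let $Q$ be an orthogonal matrix taking the unit vector of the $\eta_0$-axis to $m^{-1/2}(1,\dots,1)$, and set

$$f_0(x)=e\cdot x,\qquad(f_1(x),\dots,f_m(x))=QAx. \tag{5.1}$$

By Proposition 3(b), we may suppose that all coordinates of $Q\eta^j$ are positive.

PROPOSITION 4. *There exist a subsequence of the pairs* (4.1) *and a nonempty closed convex set $C\subset R^n$ such that problem* (P), *with the functions* (5.1), *has these properties.*

(a) *For each retained pair, $(p^j,Q\eta^j)$, $0\le j\le N$, is a proximal sequence for $T_l$ with unit parameters.*

(b) *One has $\inf(\mathrm P)=\sup(\mathrm D)=0$. With the minus sign in $b_*$, the point $x=0$ is optimal for* (P). *With the plus sign, $y=0$ is optimal for* (D).

PROOF. To each point $p^j$, $1\le j\le N$, attach the half-space $\{x\mid G^j\cdot x\ge G^j\cdot p^j\}$. We select pairs inductively so that every point lies in every half-space. Within one model sequence, this holds by (4.4).

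Let $p$ be one of the finitely many points already selected, and let $G$ be its normal vector. Let $p',G'$ range over the model sequence of a later pair. By Proposition 3(b), both $G\cdot p'$ and $G'\cdot p$ tend uniformly to $+\infty$ as that pair advances. Meanwhile $G\cdot p$ is fixed, and $G'\cdot p'\to0$ by Proposition 3(c). Every sufficiently late pair can therefore be added.

Let $C$ be any closed convex set that contains all the selected points and is contained in all the selected half-spaces. Then

$$p^j\in C,\qquad G^j\cdot(x-p^j)\ge0\ \text{ for all }x\in C. \tag{5.2}$$

Together with $Q\eta^j\ge0$ and $\Delta(Q\eta^j)=QAp^j$, this is assertion (a).

With the minus sign, all the half-spaces contain the origin, by Proposition 3(c). Take $C$ to be the closed convex hull of the origin and the selected points. The origin is feasible and has value 0. For $a>0$ and $y=am^{-1/2}(1,\dots,1)$, we have $g(y)=\inf_C\{\rho+as_0\}$. Given $\varepsilon>0$, only finitely many selected points have $\rho<-\varepsilon$, and all have $s_0>0$. Hence $g(y)\ge-\varepsilon$ for large $a$, and (b) follows by weak duality.

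With the plus sign, all the selected points have $\rho\ge0$. Take $C$ to be the intersection of $\{\rho\ge0\}$ with the selected half-spaces. Then $g(0)\ge0$. Given $\varepsilon>0$, consider the point with $\rho=\varepsilon$, $h\ge0$ and all other coordinates zero. The $\rho$-coordinate of $G^j$ tends to 1, its $h$-coordinate is positive, and $G^j\cdot p^j\to0$. So there are only finitely many half-spaces that can exclude such a point, and these contain it when $h$ is large. The point is then feasible with value $\varepsilon$, which proves (b). ∎

THEOREM 2. *Let $d\ge1$ and $0\le\theta<d/(2d+7)$. Suppose $\{c_k\}$ satisfies* (1.2) *and $\{\Gamma_k\}$ is unbounded. Then there is a problem* (P), *with $n=2d+4$, $m=d+2$, linear functions $f_i$ and $\inf(\mathrm P)=\sup(\mathrm D)=0$, for which every execution of the proximal method of multipliers under* (A), *from any initial pair, satisfies*

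$$\limsup_{k\to\infty}f_0(x^k)/\Gamma_k^{\theta}=+\infty. \tag{5.3}$$

*One may require either that* (P) *have an optimal solution or that* (D) *have one. In either case there is a single problem that serves for all bounded sequences* (1.2) *at once.*

REMARK. For bounded parameters, $\Gamma_k$ has the order $\sqrt k$. Since $d/(2d+7)\to1/2$, the exponents $1/2$ and $1/4$ in Theorem 1 cannot be lowered.

PROOF OF THEOREM 2. We choose pairs satisfying (4.1) such that to each pair there corresponds an index $K$ with

$$t_K\ge N,\qquad\tau_K=O(\sigma),\qquad\max_{1\le k\le K}\Gamma_k=O(N/\sigma). \tag{5.4}$$

For a given sequence $\{c_k\}$, let $K$ run through the indices at which $\Gamma_K=\max_{k\le K}\Gamma_k$, and take $N=\lfloor t_K\rfloor$ and $\sigma=\tau_K$. Then (4.1) holds because $\Gamma_K\to\infty$ and $\tau_K^2\ge c_0t_K$.

To treat all bounded sequences at once, take instead $\sigma=1,2,\dots$ and $N=\sigma^2$. For any bounded sequence (1.2), the first index $K$ with $t_K\ge N$ is $O(N)$, and (5.4) follows.

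Take the problem furnished by Proposition 4, and let $z^k=(x^k,y^k)$ be generated under (A). Apply Proposition 2 to a retained model sequence, with $z=(p^1,Q\eta^1)$ and $w=-(\Delta p^1,Q\Delta\eta^1)$. By Proposition 3(a), (2.2), (4.1) and (5.4),

$$|z^k-(p^j,Q\eta^j)|=O(\sqrt\sigma)\qquad\text{if }k\le K,\ j\le N,\ |t_k-j|\le\tau_K+1. \tag{5.5}$$

Let $k_1$ and $k_2$ be the last indices with $t_{k_1}\le q$ and $t_{k_2}\le N$. Since $c_i\le\tau_K$ for $i<K$, estimate (5.5) applies to $(k_1,q)$ and $(k_2,N)$, and

$$t_{k_2}-t_{k_1}=W+O(\sigma)\sim W.$$

For $k_1<k\le k_2$, apply (5.5) with $j=\lceil t_k\rceil$. Together with Proposition 3(a), it gives

$$|x^k-p^q|=O(\sqrt\sigma+Wr\phi_1)=O(r).$$

Hence $\Delta p^q\cdot(x^k-p^q)=O(r^2\phi_1)\to0$. Inequality (5.2) at $j=q$ and Proposition 3(c) now yield

$$f_0(x^k)\ge-\eta^q\cdot Ax^k-o(1).$$

The multiplier update implies $c_{k-1}QAx^k\le\Delta y^k$ in each coordinate, and $Q\eta^q\ge0$. Multiplying by $c_{k-1}$ and summing, we obtain

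$$\begin{aligned}
\sum_{k=k_1+1}^{k_2}c_{k-1}f_0(x^k)&\ge Q\eta^q\cdot(y^{k_1}-y^{k_2})-o(W)\\
&\ge\eta^q\cdot(\eta^q-\eta^N)-O(\sqrt{N\sigma})-o(W).
\end{aligned}$$

The second inequality uses (5.5) and $|\eta^q|=O(\sqrt N)$.

Now $\sqrt{N\sigma}\le M^{d-1/2}W=o(\gamma^4M^dW)$. By Proposition 3(d), every sufficiently late retained pair therefore has an index $k\in(k_1,k_2]$ with

$$f_0(x^k)\ge\frac{\kappa M^d}{2(\log M)^4}.$$

At this index, (5.4) gives $\Gamma_k^\theta=O(M^{(2d+7)\theta})$. Since $(2d+7)\theta<d$ and $k_1\to\infty$, this proves (5.3). ∎

THEOREM 3. *For a sequence $\{c_k\}$ satisfying* (1.2), *the following are equivalent.*

(a) *The doubling condition* (1.3) *holds.*

(b) *For every problem satisfying* (1.1), *every execution of the proximal method of multipliers under* (A) *is asymptotically minimizing.*

(c) *For every problem satisfying* (1.1) *with $n=6$, $m=3$ and linear $f_i$, some execution under* (A) *has $\sup_{k\ge1}f_0(x^k)<\infty$.*

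PROOF. Condition (1.3) is equivalent to the boundedness of $t_{k+1}/c_k$. Indeed, it implies $t_{k+1}\le2pc_k$ by summation in groups of $p$ terms. Conversely, suppose $t_{k+1}\le ac_k$ for all $k$. Then $pc_k\le t_{k+p+1}\le ac_{k+p}$, so (1.3) holds for any integer $p\ge2a$.

Assume (a). Proposition 1(b) and (2.2) give $|z^k|=o(t_k^{1/2})$. The vectors in (2.3) then satisfy

$$|w^k|=o(t_k^{1/2}/c_{k-1})=o(t_k^{-1/2}).$$

Thus $w^k\to0$ and $w^k\cdot z^k\to0$, and Proposition 1(a) gives (b). Clearly (b) implies (c).

Finally, (1.2) gives $\tau_k^2\le c_{k-1}t_k$, so $\Gamma_k^2\ge t_k/c_{k-1}$. If (a) fails, $\{\Gamma_k\}$ is therefore unbounded, and Theorem 2 with $d=1$ and $\theta=0$ contradicts (c). ∎

The examples also show that the lower limit in [6] cannot be replaced by a limit. For closed proper convex functions $F_1$ and $F_2$, the Douglas–Rachford iteration with unit parameter is

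$$a^{k+1}=\operatorname{prox}_{F_1}(\zeta^k),\qquad\tilde a^{k+1}=\operatorname{prox}_{F_2}(2a^{k+1}-\zeta^k),\qquad\zeta^{k+1}=\zeta^k+\tilde a^{k+1}-a^{k+1}.$$

COROLLARY. *For each $\nu<1/4$ there are closed proper convex functions $F_1,F_2$ on a finite-dimensional space such that $\min(F_1+F_2)=0$, the Fenchel dual value is* 0, *and for every $\zeta^0$,*

$$\limsup_{k\to\infty}k^{-\nu}\big[F_1(a^k)+F_2(\tilde a^k)\big]=+\infty.$$

PROOF. We use a standard identification (cf. [10]). Take a problem from Theorem 2 for $c_k\equiv1$ and $\theta\geq2\nu$, in which (P) has an optimal solution. On $R^n\times R^m$, let $F_1(x,u)=f_0(x)$ if $x\in C$ and $f_i(x)\le u_i$ for $i\ge1$, and let $F_1=+\infty$ otherwise. Let $F_2$ be the indicator of $\{u=0\}$. The primal and Fenchel dual problems are then (P) and (D).

If $\zeta^k=(x^k,-y^k)$, minimizing first in $u$ shows that $a^{k+1}=(x^{k+1},y^{k+1}-y^k)$, where $(x^{k+1},y^{k+1})$ is the next exact iterate of the proximal method of multipliers. Hence $\tilde a^{k+1}=(2x^{k+1}-x^k,0)$ and $\zeta^{k+1}=(x^{k+1},-y^{k+1})$. The expression in brackets is therefore $f_0(x^k)$, and (5.3) applies with $\Gamma_k=\sqrt k$. ∎

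**6. Concluding comments.** The large values occupy a vanishing proportion of the time, in agreement with [6]. With exact minimization and $x$ feasible, (2.4) for $y=0$ can be summed to give

$$\sum_{i=1}^kc_{i-1}\big(f_0(x^i)-f_0(x)\big)\le\tfrac12|z^0-(x,0)|^2.$$

Under (1.1) and (1.2), the averages $t_k^{-1}\sum_{i=1}^kc_{i-1}x^i$ are consequently asymptotically minimizing. Averaging is thus an alternative to the geometric growth of the parameters required by Theorem 3.

The difficulty cannot be detected from the size of the residuals. In the examples, with exact minimization, the Kuhn–Tucker residual $|w^k|$ decreases monotonically to zero while the linear objective takes arbitrarily large values. This happens even if $x^0$ is optimal for (P).

In all our examples $C$ is unbounded and the Slater condition fails. Theorem 2 says nothing about problems with bounded $C$ or a Slater point. We have also not determined the best exponent in a fixed dimension, or whether fewer than six variables and three constraints would suffice.
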